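# Testing learnable and predictive theories on logarithmically many dates

Claude

*Autonomous unpublished manuscript*

## Abstract

Al-Najjar, Sandroni, Smorodinsky and Weinstein showed that theories with a learnable and predictive representation can be tested. Their expert learns for a period of his choice and then makes one prediction about $L$ future dates. To bring both error probabilities below $\epsilon$, their test needs $L$ of order at least $\epsilon^{-2}$. We show that, with $k$ possible outcomes, the least $L$ for any test of this form is $\lfloor\log_k(1/\epsilon)\rfloor+1$ or $\lfloor\log_k(1/\epsilon)\rfloor+2$. For fixed $L$, as the chance left to an uninformed expert tends to zero, the optimal worst-case probability of rejecting an informed expert tends to exactly $k^{1-L}$. The same test covers all stationary processes. Twice as many dates suffice for predictive representations that are learnable only one period ahead and on average over time. The time to a verdict is finite but not uniformly bounded.

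## 1. Introduction

A decision maker who hires a forecaster would like to know whether he understands the process he is forecasting. Finding out has a cost, since every outcome on which the verdict depends must be verified. How many outcomes must be checked to tell an expert from an impostor?

If every theory is admissible, no finite number is enough: a test that decides in finite time and passes all correct theories can also be passed by someone who knows nothing [12]. Al-Najjar, Sandroni, Smorodinsky and Weinstein [1], henceforth ASSW, found a natural restriction that removes this obstacle. Their main theorem says that the class $\mathcal P^\star$ of theories with a learnable and predictive representation is testable. Their expert names a date $T$, observes the first $T$ outcomes, and then predicts a frequency over $L$ later dates of his choice.

We call any test with this timing a *prediction test*, and we call $L$ its *size*. For both errors to be below $\epsilon$, the ASSW test must have size of order at least $\epsilon^{-2}$. We strengthen their theorem in two ways. Let $k$ be the number of possible outcomes.

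1. *The size can be logarithmic.* For every $L$ and every $\beta>0$, there is a test of size $L$ that holds each uninformed expert to a passing probability of at most $\beta$ on some path. An expert who knows a theory in $\mathcal P^\star$ can make his probability of rejection smaller than any number above $k^{1-L}$. No smaller constant works for all $\beta$. This determines the least size of a prediction test to within one date. With two outcomes and $\epsilon=0.01$, eight dates suffice, while the ASSW test needs more than 1900.

2. *The class can be larger.* The same bound holds for every theory whose long-run frequencies can be learned, including every stationary process. Twice as many dates suffice if the representation is predictive but is learned only for next-period forecasts and only on average over time. If the size is not capped, it is enough that the expert can rule out one constant run on each set of dates that contains arbitrarily long intervals.

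The idea is simplest with two outcomes. For each $T$ and each threshold $v$ in a fine grid of $[0,1]$, the tester reserves an infinite set of dates. Imagine a skeptic who believes that a uniform number $\xi$ is drawn after date $T$, and that the dates with threshold $v$ show 1 exactly when $\xi<v$. He is nearly sure that dates with neighboring thresholds will agree. The expert is asked to name $L$ such dates that will *not* all agree.

An informed expert can predict the frequency of ones at each threshold. Either he contradicts the skeptic at an end of the grid, which the test also lets him exploit, or his predicted frequency crosses $1/2$ between two neighboring thresholds. Sampling dates from these two thresholds then produces nearly fair coin tosses, which all agree with probability about $2^{1-L}$. Refining the grid costs him nothing, while it drives the uninformed expert's chance to zero.

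### 1.1. Literature

Manipulability was discovered by Foster and Vohra [6] for calibration and extended by Sandroni [14] to tests with a fixed horizon. Dekel and Feinberg [3] and Olszewski and Sandroni [11] construct non-manipulable tests for unrestricted theories. Sandroni and Shmaya [15] construct one for exchangeable theories that uses only the forecasts made along the realized path. These tests need not reach a verdict in finite time. Olszewski and Sandroni [12] obtain a positive result by excluding the theories near a given one.

The closest later work is Pomatto [13]. He characterizes the classes that can be tested in finite time, and shows that optimal tests compare the expert's likelihood with that of a Bayesian outside observer. Stewart [16] studies a related likelihood test. Our skeptic plays the role of that observer, and once he has been constructed, the bare testability of our classes is an instance of Pomatto's criterion. That criterion gives no bound on the number of outcomes checked. Indeed, Proposition 4.4 exhibits a class that is testable in finite time but not by prediction tests of bounded size. We know of no earlier determination of the optimal size.

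The class $\mathcal P^\star$ comes from Jackson, Kalai and Smorodinsky [7]. Next-period and time-averaged merging are due to Kalai and Lehrer [9] and Lehrer and Smorodinsky [10]. Al-Najjar and Shmaya [2] show that stationary processes can lie outside $\mathcal P^\star$ but are learnable in the averaged sense.

We borrow from ASSW the device of reserving disjoint dates, with an independent hidden variable, for each $T$. Our Lemma A.1 is a version of the fixed-point argument behind almost deterministic calibration [4,5,8]. There it serves the uninformed forecaster, and here it serves the informed one.

## 2. Prediction tests and their properties

### 2.1. Model and notation

- The set of outcomes $A$ has $k\ge2$ elements. The outcome at date $t=1,2,\dots$ is $a_t$. Histories of length $t$ are written $h^t\in H^t$, and paths $h^\infty\in H^\infty$.
- $\mathcal F_n^t$ consists of the events determined by dates $n$ through $t\le\infty$. We put $\mathcal F^t=\mathcal F_1^t$, with $\mathcal F^0$ trivial.
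- A *theory* is a probability measure on $H^\infty$. The set $\mathcal P$ of theories is weakly compact.
- $\mathcal P_{Stat}$ is the class of stationary theories. $\mathcal P_{Ind}$ is the class of theories with independent, not necessarily identically distributed, outcomes. It contains every Dirac measure.
- For distributions on a finite set, $\|p-q\|=\frac12\sum_b|p(b)-q(b)|$.
- A set of dates is *thick* if it contains arbitrarily long intervals.

### 2.2. Prediction tests

**Definition 1.** A *prediction test* specifies for each $T\ge0$ a menu $\mathcal C_T$ of events, each determined by finitely many dates after $T$. Some menus, but not all, may be empty. A *message* $\mathbf m$ consists of a date $T$ and a function $C:H^T\to\mathcal C_T$. The expert passes if $h^\infty\in C(h^T)$. The test has *size $L$* if every event in every menu is determined by at most $L$ dates.

The menu does not depend on $h^T$. Thus the expert may study the first $T$ outcomes, but the tester needs to see only the outcomes at the named dates. The ASSW test $\tau(\delta,L)$ is a prediction test of size $L$. Each message fixes a date by which the verdict is known, so every prediction test both accepts and rejects in finite time.

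### 2.3. Properties of tests

Let $V(\varphi,\mu)$ be the probability of passing when the message is drawn from the mixed strategy $\varphi$ and the path is drawn independently from $\mu$. We identify messages and paths with point masses.

Following ASSW, a class $\mathcal P'$ is *$\epsilon$-testable* by a test if two conditions hold. Each $\mu\in\mathcal P'$ has a message with $V(\mathbf m,\mu)>1-\epsilon$, and for each $\varphi$ some $\mu\in\mathcal P'$ has $V(\varphi,\mu)<\epsilon$. It helps to separate these two requirements.

**Definition 2.** A test is *$\beta$-secure* if for every $\varphi$ some path satisfies $V(\varphi,h^\infty)\le\beta$. Its *error on $\mathcal P'$* is
$$\sup_{\mu\in\mathcal P'}\ \inf_{\mathbf m}\ \bigl(1-V(\mathbf m,\mu)\bigr).$$

If $\mathcal P'$ contains the Dirac measures, it is $\epsilon$-testable by any $\beta$-secure test whose error and $\beta$ are both below $\epsilon$. Conversely, a test by which some class is $\epsilon$-testable is $\epsilon$-secure, because $V(\varphi,\mu)$ is an average over paths.

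The next lemma is the usual minimax argument of this literature [13,14].

**Lemma 2.1.** *A prediction test is $\beta$-secure if and only if some theory $Q$ satisfies $V(\mathbf m,Q)\le\beta$ for every message $\mathbf m$.*

*Proof.* Given such a $Q$, the $Q$-average of $V(\varphi,h^\infty)$ is at most $\beta$, which gives security.

Conversely, restrict the expert to finitely many messages. Their verdicts depend on finitely many outcomes, so he plays a finite zero-sum game against Nature, and its value is at most $\beta$. The minimax theorem gives a $Q$ that works for these messages. The closed sets $\{Q:V(\mathbf m,Q)\le\beta\}$ therefore have the finite intersection property, and $\mathcal P$ is compact. □

## 3. Classes of theories

### 3.1. Learnable and predictive representations

A *representation* of $\mu$ is a probability space $(\Theta,\mathcal B,\lambda)$ and a measurable family of theories with $\mu=\int\mu_\theta\,d\lambda(\theta)$. We write $\mathbb P$ and $E$ for the joint law of $(\theta,h^\infty)$ and its expectation.

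The representation is *learnable* if, for every $j\ge0$, almost surely
$$\lim_{t\to\infty}\ \sup_{n\ge t}\ \sup_{S\in\mathcal F_n^{n+j}}\bigl|\mu(S\mid\mathcal F^t)-\mu_\theta(S\mid\mathcal F^t)\bigr|=0.\tag{1}$$
It is *predictive* if, for every $t$, almost surely
$$\lim_{n\to\infty}\ \sup_{S\in\mathcal F_n^\infty}\bigl|\mu_\theta(S\mid\mathcal F^t)-\mu_\theta(S)\bigr|=0.\tag{2}$$
These are the definitions of ASSW. The class $\mathcal P^\star$ consists of the theories with a representation satisfying both.

### 3.2. Learnable frequencies

Our main class is defined without a representation. Let $e_n\in\Delta(A)$ be the point mass at $a_n$. A *frequency on* a set of dates $D$ is a random vector $f=\sum_n w(n)e_n$, where $w$ is a fixed probability distribution with finite support in $D$.

**Definition 3.** A theory belongs to $\mathcal P_{Freq}$ if for every $\eta>0$ there is a $T$ such that every thick set carries a frequency $f$ with
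$$E\|f-E(f\mid\mathcal F^T)\|<\eta.$$

### 3.3. Two further relaxations

Condition (1) asks for accuracy at all late dates and at all horizons. We can ask instead for accuracy one period ahead and on average. Put
$$d_t=\bigl\|\mu(a_{t+1}=\cdot\mid\mathcal F^t)-\mu_\theta(a_{t+1}=\cdot\mid\mathcal F^t)\bigr\|.$$

**Definition 4.** A theory belongs to $\mathcal P_{Avg}$ if it has a predictive representation with
$$\liminf_{n\to\infty}\ \frac1n\sum_{t=0}^{n-1}Ed_t=0.$$

We can also ask the expert merely to exclude one extreme frequency.

**Definition 5.** A theory $\mu$ belongs to $\mathcal P_{Run}$ if for every $\eta>0$ there is a $T$ such that, for every thick set $D$, some function $c:H^T\to A$ satisfies
$$\mu\{a_n=c(h^T)\text{ for all }n\in D\}<\eta.$$

### 3.4. How large are these classes?

**Proposition 3.1.** *Each of $\mathcal P_{Freq}$, $\mathcal P_{Avg}$ and $\mathcal P_{Run}$ contains $\mathcal P^\star\cup\mathcal P_{Stat}$. Moreover, $\mathcal P_{Ind}\subseteq\mathcal P^\star$, $\mathcal P_{Freq}\subseteq\mathcal P_{Run}$, and $\mathcal P_{Stat}\not\subseteq\mathcal P^\star$.*

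*Proof.* An independent theory satisfies (1) and (2) with a single parameter value.

*$\mathcal P^\star\subseteq\mathcal P_{Freq}$.* We use a decorrelation argument like the one in the appendix of ASSW. By (1) and bounded convergence, choose $T$ with
$$E\sup_{n>T}\|E(e_n\mid\mathcal F^T,\theta)-E(e_n\mid\mathcal F^T)\|<\eta/2.$$
Let $y_n=e_n-E(e_n\mid\mathcal F^T,\theta)$, so that $\langle y_n,y_n\rangle\le2$. For $T<n<n'$,
$$E\langle y_n,y_{n'}\rangle=E\bigl\langle y_n,\ E(e_{n'}\mid\mathcal F^n,\theta)-E(e_{n'}\mid\mathcal F^T,\theta)\bigr\rangle.$$
By (2) and bounded convergence, this tends to zero as $n'\to\infty$ with $n$ fixed. Any infinite set therefore contains $J$ dates after $T$ for which all these cross terms are at most $1/J$. The average $\bar y$ over these dates satisfies $E\langle\bar y,\bar y\rangle\le3/J$. The equally weighted frequency $f$ on them thus satisfies
$$E\|f-E(f\mid\mathcal F^T)\|\le\sqrt{k/J}+\eta/2,$$
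which is below $\eta$ for large $J$.

*$\mathcal P_{Stat}\subseteq\mathcal P_{Freq}$.* By the ergodic theorem, $(e_1+\dots+e_J)/J$ converges in $L^1$ to a shift-invariant vector $f_\infty$. If $f$ is the equally weighted frequency on an interval of length $J$, then
$$E\|f-E(f\mid\mathcal F^T)\|\le2E\|f-f_\infty\|+E\|f_\infty-E(f_\infty\mid\mathcal F^T)\|.$$
The last term is small for large $T$, by martingale convergence. The preceding term does not depend on the position of the interval, and is small for large $J$. Every thick set contains such an interval.

*The inclusions in $\mathcal P_{Avg}$.* Condition (1) gives $Ed_t\to0$. For a stationary theory with finitely many outcomes, Al-Najjar and Shmaya [2, Proposition 5.1 and Theorem 5.2] prove that conditioning on the tail $\sigma$-algebra gives a predictive representation with $n^{-1}\sum_{t<n}d_t\to0$ almost surely. Bounded convergence then applies.

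*$\mathcal P_{Freq}\subseteq\mathcal P_{Run}$.* Take $f$ from Definition 3, and let $c(h^T)$ be a least likely outcome under $E(f\mid h^T)$. If every date of $D$ shows $c(h^T)$, then $\|f-E(f\mid h^T)\|\ge1-1/k\ge1/2$. This has probability below $2\eta$.

*$\mathcal P_{Stat}\not\subseteq\mathcal P^\star$.* Let $x$ be uniform on the circle $\mathbb R/\mathbb Z$, and let $a_n$ record whether $x+n\sqrt2$ lies in $[0,1/2)$. This theory is stationary and atomless. Every tail of the path determines $x$, and hence the whole path. So (2) forces almost every $\mu_\theta$ to be a Dirac measure. By (1), almost every path would then eventually follow the outcome to which $\mu$ gives conditional probability above $1/2$. Only countably many paths do so, a contradiction. □

## 4. Main results

### 4.1. The test

Fix $\beta\in(0,1)$ and a word length $\ell$, and put $B=A^\ell$. The main case is $\ell=1$. Let $\rho=\beta/(2|B|)$, and choose a finite grid $G\subset\Delta(B)$ such that
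$$G(u)=\{v\in G:\|u-v\|<\rho\}$$
is nonempty for every $u\in\Delta(B)$.

A *slot* is a set of $\ell$ consecutive dates. It shows a word in $B$. A *calendar* specifies the permitted learning dates and assigns, to each permitted $T$ and each $v\in G$, a family $\mathcal N_{T,v}$ of slots after $T$. No date is used twice in the calendar.

Given a calendar and a cap $r\in\{1,2,\dots,\infty\}$, the *agreement test* runs as follows.

1. The expert names a permitted date $T$.
2. After seeing $h^T$, he names a point $u\in\Delta(B)$ and a nonempty finite set of at most $r$ slots from $\bigcup_{v\in G(u)}\mathcal N_{T,v}$.
3. He is rejected if and only if all the named slots show the same word $b$, and $u(b)>0$.

This is a prediction test, and it has size $r\ell$ when $r$ is finite. We use two calendars.

- *The thick calendar.* Here $\ell=1$ and every $T$ is permitted. Cut the dates into successive intervals of lengths $1,2,3,\dots$. Give infinitely many intervals to each pair $(T,v)$, discarding the dates that are not after $T$. Each $\mathcal N_{T,v}$ is thick.
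- *The periodic calendar.* Put $R=\ell|G|$ and permit the multiples of $2R$. For each such $T$, cut $T+1,\dots,T+R$ into $|G|$ *near slots*, and give one to each $\mathcal N_{T,v}$. Cut all remaining dates into slots, and distribute them so that each $\mathcal N_{T,v}$ also receives infinitely many slots after $T+R$.

### 4.2. Main theorems

**Theorem 1.** *Let $\mathcal P_{Ind}\subseteq\mathcal P'\subseteq\mathcal P_{Freq}$; for example, $\mathcal P'=\mathcal P^\star$. Let $L\ge1$.*

*(a) For every $\beta\in(0,1)$, some $\beta$-secure prediction test of size $L$ has error at most $k^{1-L}$ on $\mathcal P'$.*

*(b) If $0<\beta<k^{-L}$, every $\beta$-secure prediction test of size $L$ has error on $\mathcal P'$ at least*
$$k^{1-L}\left(1+\frac{kL\ln k}{\ln(k^{-L}/\beta)}\right)^{-L}.\tag{3}$$

*Hence the optimal error converges to $k^{1-L}$ as $\beta\to0$.*

The second theorem treats the other two classes.

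**Theorem 2.** *Let $\beta\in(0,1)$.*

*(a) For every $\ell\ge1$, some $\beta$-secure prediction test of size $2\ell$ has error at most $k^{-\ell}$ on $\mathcal P_{Avg}$.*

*(b) Some $\beta$-secure prediction test, with no bound on its size, has error zero on $\mathcal P_{Run}$.*

Both theorems follow from three propositions. The first concerns the informed expert and is proved in Appendix A.

**Proposition 4.1.** *The agreement test has*

*(i) error at most $k^{1-L}$ on $\mathcal P_{Freq}$, with the thick calendar and $r=L$;*

*(ii) error at most $k^{-\ell}$ on $\mathcal P_{Avg}$, with the periodic calendar and $r=2$;*

*(iii) error zero on $\mathcal P_{Run}$, with the thick calendar and $r=\infty$.*

The second concerns the uninformed expert.

**Proposition 4.2.** *The agreement test is $\beta$-secure for every calendar and every cap.*

*Proof.* Order $B$. For $v\in\Delta(B)$ and $\xi\in[0,1)$, let $g(v,\xi)$ be the first word $b$ with $\xi<\sum_{b'\le b}v(b')$. This word has positive probability under $v$.

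Draw independent uniform variables $\xi_T$, one for each permitted $T$. Let every slot of $\mathcal N_{T,v}$ show $g(v,\xi_T)$, and let the unused dates show a fixed outcome. Call the resulting theory $Q$.

Consider a message with learning date $T$. The history $h^T$ is a function of the variables $\xi_{T'}$ with $T'<T$. The expert's choice of $u$ is therefore independent of $\xi_T$. With probability at least $1-2\rho|B|=1-\beta$, the number $\xi_T$ is at distance at least $\rho$ from every cumulative sum of $u$.

For $v\in G(u)$, each cumulative sum of $v$ differs from that of $u$ by less than $\rho$. On the event just described, every named slot thus shows $g(u,\xi_T)$, and the expert is rejected. Lemma 2.1 completes the proof. □

The third gives the lower bounds.

**Proposition 4.3.** *Consider a $\beta$-secure prediction test of size $L$, with $0<\beta<1$. Under the uniform i.i.d. theory, every message is rejected with probability at least $k^{-L}$. If $\beta<k^{-L}$, there is a theory $\nu\in\mathcal P_{Ind}$ under which every message is rejected with probability at least (3).*

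*Proof.* Under an independent theory, each event of $\mathcal C_T$ is independent of $h^T$. It is therefore enough to bound the probability of the complement of each menu event.

Lemma 2.1, applied to constant messages, gives a theory $Q$ with $Q(C)\le\beta$ for every menu event $C$. Adding dates if necessary, we regard $C$ as a subset of $A^L$, read at dates $n_1<\dots<n_L$. It omits at least one word, which proves the first claim.

Now suppose $\beta<k^{-L}$. Put $s(x)=\max\{0,\ln(x/\beta)\}$, with $s(0)=0$. Let $q_n$ be the distribution of $a_n$ under $Q$. Define an independent theory by
$$\nu(a_n=a)=\frac{s(q_n(a))}{Z_n},\qquad Z_n=\sum_{a\in A}s(q_n(a)).$$
Here $Z_n>0$, since some outcome has $q_n(a)\ge1/k>\beta$.

Fix a menu event $C$ and its dates. List the words of $A^L$ as $z^1,z^2,\dots$, so that their $Q$-probabilities at these dates satisfy $x_1\ge x_2\ge\cdots$. Put $s_j=s(x_j)$ and $\sigma=s_1+\dots+s_k$. Since $x_1\ge k^{-L}$,
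$$\sigma\ge\ln(k^{-L}/\beta).\tag{4}$$

We next bound the normalizing constants. Fix $i\le L$ and $j\le k$. Among the $j$ most likely outcomes at date $n_i$, at least one differs from all of $z_i^1,\dots,z_i^{j-1}$. That outcome can occur only in the words $z^j,z^{j+1},\dots$. Thus the $j$th largest value of $q_{n_i}$ is at most $k^Lx_j$. Since $s$ is nondecreasing and $s(k^Lx)\le s(x)+L\ln k$, summing over $j$ gives
$$Z_{n_i}\le\sigma+kL\ln k.$$

Also $q_{n_i}(z_i^j)\ge x_j$ for every $i$. Hence $z^j$ has $\nu$-probability at least $s_j^L/(\sigma+kL\ln k)^L$. If $s_j>0$, then $x_j>\beta$, so $z^j\notin C$. By convexity of $x\mapsto x^L$,
$$1-\nu(C)\ \ge\ \frac{s_1^L+\dots+s_k^L}{(\sigma+kL\ln k)^L}\ \ge\ k^{1-L}\left(\frac{\sigma}{\sigma+kL\ln k}\right)^L.$$
Together with (4), this gives (3). □

We can now return to $\epsilon$-testability.

**Corollary 1.** *Let $\epsilon\in(0,1)$ and $L_\epsilon=\lfloor\log_k(1/\epsilon)\rfloor+1$. The classes $\mathcal P^\star$ and $\mathcal P_{Freq}$ are $\epsilon$-testable by a prediction test of size $L_\epsilon+1$, and $\mathcal P_{Avg}$ by one of size $2L_\epsilon$. None of the three is $\epsilon$-testable by a prediction test of size less than $L_\epsilon$.*

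*Proof.* The number $L_\epsilon$ is the least integer $L$ with $k^{-L}<\epsilon$. For the upper bounds, apply Theorems 1(a) and 2(a) with $\beta=\epsilon/2$. The lower bound follows from the first claim of Proposition 4.3. □

### 4.3. Discussion

First compare the sizes. With two outcomes, the ASSW test passes the expert if the frequency on $L$ distinct dates is within $\delta$ of his announcement $\alpha$. An uninformed expert who draws $\alpha$ uniformly from $[0,1]$ passes on every path with probability at least $\min\{\delta,1\}$. Drawing it from $\{0,1/L,\dots,1\}$ gives at least $1/(L+1)$. So $\epsilon$-testability requires $\delta<\epsilon$ and $L+1>1/\epsilon$.

Under a fair coin, each value of the frequency has probability at most $L^{-1/2}$, and at most $2\delta L+1$ values pass. Hence
$$1-\epsilon<2\epsilon\sqrt L+L^{-1/2}.$$
This forces $L\ge(1/4-o(1))\epsilon^{-2}$, and $L>1900$ when $\epsilon=0.01$.

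Next, ASSW ask how far predictiveness can be relaxed. They observe that if the expert can only say whether a frequency lies in a given set, the corresponding version of their test can be passed half the time by guessing. Theorem 2(b) shows that coarse predictions can nevertheless be enough. With two outcomes, suppose that after a sufficiently long learning period the expert can reliably say, for each thick set, whether the upper limiting frequency of ones exceeds $1/2$. He can then exclude one of the two constant runs, so his theory is in $\mathcal P_{Run}$.

Finally, a bound on the size is not a consequence of testability in finite time. Let $\mathcal P^\perp$ be the class of theories singular to the uniform i.i.d. theory.

**Proposition 4.4.** *For every $\epsilon>0$, the class $\mathcal P^\perp$ is $\epsilon$-testable by a prediction test. However, for every finite $L$, each $\beta$-secure prediction test of size $L$ has error at least $1-\beta$ on $\mathcal P^\perp$.*

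*Proof.* For the first claim, permit only $T=0$, and offer all finitely determined events of uniform probability at most $\epsilon/2$. This test is $\epsilon/2$-secure. A theory in $\mathcal P^\perp$ gives probability one to a uniformly null set. Approximating that set under both measures yields an offered event of probability above $1-\epsilon$. The class also contains all Dirac measures.

For the second claim, take $Q$ from Lemma 2.1 and draw a path $\omega$ from it. Mark each date independently with probability $\gamma\in(0,1)$. Construct a new path recursively. Let $b_n(h^{n-1})$ be a most likely value of $\omega_n$ given the history $h^{n-1}$ constructed so far. Put $a_n=b_n(h^{n-1})$ if $n$ is marked, and $a_n=\omega_n$ otherwise.

Let $\mu$ be the law of the new path. Then
$$\mu\bigl(a_n=b_n(h^{n-1})\mid h^{n-1}\bigr)\ge\gamma+(1-\gamma)/k>1/k.$$
Under the uniform theory this probability is $1/k$. The strong law for bounded martingale differences gives $\mu\in\mathcal P^\perp$.

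Fix a message $(T,C)$. Given the marks up to $T$, the history $h^T$ is a function of $\omega^T$. Thus $\omega^T\mapsto C(h^T)$ defines another message, and $\omega\in C(h^T)$ has probability at most $\beta$. The probability that one of the dates determining $C(h^T)$ is marked is at most $L\gamma$. Every message therefore passes under $\mu$ with probability at most $\beta+L\gamma$. Let $\gamma\to0$. □

## 5. Concluding remarks

For learnable and predictive theories, the number of outcomes that must be checked is governed by the protection owed to the informed expert. Protection against the uninformed expert can be strengthened at will without checking more.

The tester may still have to wait a long time, and this cannot be avoided. Suppose a $\beta$-secure test always decided by date $n$. The theory that follows the $Q$ of Lemma 2.1 until date $n$ and is constant afterwards lies in $\mathcal P^\star$, and it would pass with probability at most $\beta$.

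Our lower bounds concern non-randomized tests in which all dates are named at once. Within that format, Theorem 2(a) is optimal for $\ell=1$ as $\beta\to0$. In general we determine the least size for $\mathcal P_{Avg}$ only up to a factor of two.

## Appendix A. Proof of Proposition 4.1

All three parts use the following lemma. As noted in Section 1.1, its argument comes from the calibration literature.

**Lemma A.1.** *For any vectors $\pi_v\in\mathbb R^B$, $v\in G$, there are a point $u\in\Delta(B)$ and a probability distribution $\kappa$ on $G(u)$ such that $\pi=\sum_v\kappa_v\pi_v$ attains its minimum at every $b\in\operatorname{supp}u$. In particular, if each $\pi_v$ is a probability distribution, then $\pi(b)\le1/|B|$ on $\operatorname{supp}u$.*

*Proof.* Let $\kappa_v(u)$ be proportional to $\max\{0,\rho-\|u-v\|\}$, normalized to sum to one. These weights are well defined, continuous in $u$, and supported on $G(u)$.

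Assign to $u$ the set of distributions supported on the minimizers of $\sum_v\kappa_v(u)\pi_v$. This correspondence on $\Delta(B)$ has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point. □

Below, the expert's choice is defined at each history of positive probability, and is arbitrary elsewhere. In (i) and (ii) we first let him draw slots at random. At each history some realization of the draw does at least as well as the average, so a pure message attains the same bound.

*Proof of (i).* Let $\mu\in\mathcal P_{Freq}$ and $\eta>0$, and take $T$ from Definition 3. For each $v\in G$, choose a frequency $f_v$ on $\mathcal N_{T,v}$, with weights $w_v$, such that
$$E\|f_v-E(f_v\mid\mathcal F^T)\|<\eta.$$

At history $h^T$, apply Lemma A.1 to $\pi_v=E(f_v\mid h^T)$. The expert names the resulting $u$. He draws $L$ dates independently from $\sum_v\kappa_vw_v$ and names the distinct dates drawn.

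Given the whole path, each draw shows the outcome $b$ with probability $f(b)$, where $f=\sum_v\kappa_vf_v$. For $x,y\in[0,1]$ we have $x^L\le y^L+L\max\{0,x-y\}$. The probability of rejection given the path is therefore
$$\sum_{b\in\operatorname{supp}u}f(b)^L\ \le\sum_{b\in\operatorname{supp}u}\pi(b)^L+L\|f-\pi\|\ \le\ k^{1-L}+L\sum_{v\in G}\|f_v-\pi_v\|.$$
Its expectation is at most $k^{1-L}+L|G|\eta$. The grid does not depend on $\eta$, so (i) follows. □

*Proof of (ii).* Take a representation as in Definition 4, and let $\eta>0$.

1. *The learning date.* Some multiple $T$ of $2R$ satisfies $\sum_{t=T}^{T+R-1}Ed_t<\eta$. Otherwise the lower limit in Definition 4 would be at least $\eta/(2R)$. The expert names this $T$.

2. *The near slots.* Put $X=(a_{T+1},\dots,a_{T+R})$ and
$$\Delta_1=\|\mathbb P(X\in\cdot\mid\mathcal F^T,\theta)-\mathbb P(X\in\cdot\mid\mathcal F^T)\|.$$
Couple these two laws one coordinate at a time, maximizing the chance of agreement as long as they have agreed. The first disagreement occurs at date $t+1$ with probability at most $E(d_t\mid\mathcal F^T,\theta)$. Hence $E\Delta_1<\eta$. Let $X_v$ be the word in the near slot of $\mathcal N_{T,v}$. It is a function of $X$.

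3. *The distant slots.* For each $v$, choose a slot of $\mathcal N_{T,v}$ after $T+R$, and call its word $Y_v$. By (2) and bounded convergence, these slots can be taken so late that
$$\Delta_2=\sum_{v\in G}\|\mathbb P(Y_v\in\cdot\mid\mathcal F^{T+R},\theta)-\mathbb P(Y_v\in\cdot\mid\theta)\|$$
satisfies $E\Delta_2<\eta$.

4. *The prediction.* At history $h^T$, apply Lemma A.1 to $\pi_v=\mathbb P(X_v\in\cdot\mid h^T)$, and fix any $v_0\in G(u)$. The expert names $u$, the distant slot of $v_0$, and the near slot of a grid point $v$ drawn from $\kappa$.

5. *The error.* Let $p_\theta$ be the law of $Y_{v_0}$ under $\mu_\theta$, with $v_0$ held at its chosen value. Given $h^T$, $X$ and $\theta$, the probability of rejection is at most $\psi_\theta(X)+\Delta_2$, where
$$\psi_\theta(X)=\sum_v\kappa_v\,\mathbf 1\{X_v\in\operatorname{supp}u\}\,p_\theta(X_v)\in[0,1].$$
Replacing the law of $X$ given $(h^T,\theta)$ by its law given $h^T$ changes the mean of $\psi_\theta$ by at most $\Delta_1$. Therefore
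$$E\bigl(\psi_\theta(X)\mid h^T,\theta\bigr)\le\sum_{b\in\operatorname{supp}u}\pi(b)p_\theta(b)+\Delta_1\le k^{-\ell}+\Delta_1.$$

The expert is thus rejected with probability at most $k^{-\ell}+2\eta$, and $\eta$ is arbitrary. □

*Proof of (iii).* Let $\mu\in\mathcal P_{Run}$ and $\eta>0$, and take $T$ from Definition 5. For each $v$, let $c_v$ be the function that the definition supplies for $\mathcal N_{T,v}$. By continuity of $\mu$ from above, some nonempty finite set $D_v\subset\mathcal N_{T,v}$ satisfies
$$\mu\{a_n=c_v(h^T)\text{ for all }n\in D_v\}<\eta.\tag{5}$$

At history $h^T$, apply Lemma A.1 to $\pi_v(b)=-\mathbf 1\{b=c_v(h^T)\}$. The coordinates of $\pi$ sum to $-1$, so its minimum is negative. Every $b\in\operatorname{supp}u$ therefore equals $c_v(h^T)$ for some $v\in G(u)$.

The expert names $u$ and all the dates in $\bigcup_{v\in G(u)}D_v$. If he is rejected, one of the events in (5) has occurred. This has probability at most $|G|\eta$, and $\eta$ is arbitrary. □
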